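# Residual Width and the Weighted Path Norm: One Channel for Each Layer of DenseNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The a priori estimates based on the weighted path norm take the same form for residual networks (ResNet) and densely connected networks (DenseNet). We ask whether the two architectures also approximate the same functions at comparable norm, and show that they do not in any dimension $d\ge3$. A ResNet that carries its input along and has $k$ further channels reproduces all DenseNets with $L$ blocks, at a bounded cost in norm, if and only if $k\ge L$. This holds however many blocks and neurons the ResNet has. For unrestricted ResNets the required width lies between $L$ and $L+d+1$, so no finite width matches DenseNet. The main step is to determine the metric entropy exponent of the unit ball with $k$ such channels. It equals the exponent for $k$ hidden layers.

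## 1 Introduction

A basic task in the theory of deep learning is to decide which target functions an architecture can learn without the curse of dimensionality. Norm-based estimates turn this task into a question of approximation. E, Ma and Wang [5] introduced the *weighted path norm* for ResNet [10], and Li, Luo and Ma [13] extended it to directed acyclic graphs (DAGs), including DenseNet [11]. The proof of the a priori estimate in [13] shows that, with probability $1-\delta$, the regularized estimator $\hat\theta$ has population risk

$$
R(\hat\theta)\le R(\tilde\theta)+C\,\frac{\lambda(\|\tilde\theta\|_{\mathrm P}+1)+\sqrt{\log(2/\delta)}}{\sqrt n}.
$$

Here $n$ is the sample size, $\lambda\gtrsim\sqrt{\log d}$ is the regularization parameter, and $\tilde\theta$ is any fixed comparison network of the given architecture. The estimate is useful for the targets that the architecture approximates with moderate norm.

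In [5, 13] the target is a Barron function, and the comparison network imitates a two-layer network. It keeps the input unchanged and accumulates the output in one further channel. This construction does not distinguish DenseNet, which stores every feature it computes, from ResNet, which adds all its features into a stream of fixed width. It is therefore natural to ask:

*How wide must the stream of a ResNet be in order to reproduce a DenseNet at a comparable weighted path norm?*

Without a norm constraint, little width is needed. Width $d+1$ gives universal approximation [9], and narrow networks simulate wide ones with polynomial overhead in size [22]. At the other extreme, a DenseNet becomes a ResNet if every concatenated feature receives its own channel [3].

The closest results under norm constraints concern depth. Two hidden layers are separated from one in [17, 18]. The spaces of fixed depth were studied by E and Wojtowytsch [7] and by Nakhleh and Nowak [16], who showed that depth changes the norm only by a constant when $d=1$. Siegel and Xu [21] found the entropy exponent for one hidden layer, and Maiale [14] proved that a second layer increases it. These results do not answer our question, since a narrow ResNet may be arbitrarily deep.

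In this paper we show that each channel of the stream is worth one hidden layer, and that additional blocks cannot replace a missing channel. The core of the argument is to split the computation of a ResNet into *phases*. The weight in the path norm makes the network forget all but logarithmically many phases, and in each phase some channel moves slowly. Once the trajectory of that channel has been described, what remains is a network with one channel fewer. Each channel therefore costs one convex hull operation in an entropy estimate, as each hidden layer does.

The paper is organized as follows. Section 2 introduces the networks and their unit balls. Section 3 gives a normalized representation of ResNet and its decomposition into phases. Section 4 states the main results, and Section 5 proves them. Section 6 lists what remains open.

## 2 Preliminaries

We set $\Omega=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. Biases are included through the extended input $\tilde x=(x,1)\in\mathbb R^{d+1}$. We fix a weight $\xi>1$ and put $\rho=1/\xi$. The choice in [13] is $\xi=3$. Positive constants $c,C$ depend only on $d$ and $\xi$, and may change from line to line.

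We write $\|\cdot\|$ for the uniform norm on $\Omega$. For a tuple of functions we take the maximum over its entries. A bar over a set denotes uniform closure, and Lipschitz constants refer to the $\ell_\infty$ metric. Finally, $\operatorname{aconv}\mathcal A$ is the set of finite sums $\sum_j\beta_jg_j$ with $g_j\in\mathcal A$ and $\sum_j|\beta_j|\le1$.

### 2.1 ResNet and DenseNet

A **ResNet of width $D$** has states $h^l\in\mathbb R^D$ and is given by

$$
h^0=V\tilde x,\qquad h^l=h^{l-1}+U^l\sigma(W^lh^{l-1})\quad(1\le l\le T),\qquad f=u^{\mathsf T}h^T .
$$

The number $T$ of blocks and the number of neurons in each block are arbitrary. The coordinates of the state are called *channels*.

The ResNet is **input-preserving with $k$ free channels** if $D=d+1+k$, the first $d+1$ rows of $V$ form the identity matrix, and the first $d+1$ rows of every $U^l$ vanish. The comparison networks of [13] use one free channel.

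A **DenseNet with $L$ blocks** is given by

$$
h^0=V\tilde x,\qquad h^l=\begin{pmatrix}h^{l-1}\\ U^l\sigma(W^lh^{l-1})\end{pmatrix}\quad(1\le l\le L),\qquad f=u^{\mathsf T}h^L .
$$

All matrix sizes are arbitrary. The number of rows of $U^l$ is the *growth rate*.

### 2.2 Weighted Path Norm, Unit Balls, and Metric Entropy

**Definition 1 (Weighted path norm [5, 13]).** The norm $\|\theta\|_{\mathrm P}$ of a DAG network is a sum over all paths from an input to the output. Each path contributes the absolute product of its weights, multiplied by $\xi$ for every nonlinearity on it.

For a ResNet, with absolute values taken entrywise, this reads

$$
c^0=|V|\mathbf 1,\qquad c^l=(I+\xi|U^l||W^l|)\,c^{l-1},\qquad \|\theta\|_{\mathrm P}=|u|^{\mathsf T}c^T. \tag{1}
$$

We call $c_i^l$ the *cost* of channel $i$ after block $l$.

**Definition 2 (Unit balls).** Let $\mathcal N_D$ be the set of functions computed by ResNets of width $D$ with $\|\theta\|_{\mathrm P}\le1$. Let $\mathcal R_k$ be the corresponding set for input-preserving ResNets with $k$ free channels. Define also

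$$
\mathcal K_0=\operatorname{aconv}\{1,x_1,\dots,x_d\},\qquad 
\mathcal K_L=\operatorname{aconv}\big(\mathcal K_0\cup\rho\sigma(\mathcal K_{L-1})\big),\qquad 
\mathcal K=\bigcup_{L\ge0}\mathcal K_L .
$$

The balls of radius $Q$ are the dilates $Q\mathcal N_D$ and $Q\mathcal R_k$. Any ResNet can be given $d+1$ unused channels that hold the input, so

$$
\mathcal N_D\subset\mathcal R_D\subset\mathcal N_{D+d+1}. \tag{2}
$$

**Proposition 1.**

1. (DenseNet) $\mathcal K_L$ is the set of functions computed by DenseNets with $L$ blocks and $\|\theta\|_{\mathrm P}\le1$. The set $\mathcal K$ is the unit ball of all DAG networks, and also of all DenseNets with growth rate one.
2. (Regularity) Every $f\in\mathcal K$ is $1$-Lipschitz and satisfies $\|f\|\le1$.
3. (Truncation) Every $f\in\mathcal K$ lies within $\rho^{L+1}$ of $\mathcal K_L$.
4. (Convex control) Put $\Gamma=1/(\xi-1)$. For every $f\in\mathcal K$ there is a $\Gamma$-Lipschitz function $\varphi_f$ such that $\varphi_f+f$ and $\varphi_f-f$ are convex on $\Omega$.

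The proof is in Appendix A.

**Definition 3 (Metric entropy).** We write $H(\mathcal A,\varepsilon)$ for the logarithm of the least number of closed $\|\cdot\|$-balls of radius $\varepsilon$ that cover $\mathcal A$.

Such a cover yields a $2\varepsilon$-net that is contained in $\mathcal A$ and has no more elements.

## 3 Normalized Representation of ResNet

The weighted path norm does not bound the individual weights of a ResNet. We remove this freedom by dividing each channel by its cost. For the sake of an induction, we also let neurons read a few functions from a fixed library.

### 3.1 Programs

**Definition 4 (Program).** Fix integers $k\ge0$ and $q\ge1$, and a finite nonempty *library* $\mathcal U\subset\mathcal K$. A *read* of a tuple $h=(h_1,\dots,h_k)$ is an absolutely convex combination of $h_1,\dots,h_k$ and at most $q$ members of $\mathcal U$.

A *$(k,\mathcal U,q)$-program* starts from a state $h^0$ whose entries are absolutely convex combinations of at most $q$ members of $\mathcal U$. It then performs finitely many steps

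$$
h_i^l=(1-t_i^l)\,h_i^{l-1}+t_i^l\,v_i^l,\qquad t_i^l\in[0,1],\qquad 
v_i^l\in\operatorname{aconv}\{\rho\sigma(z): z\text{ is a read of }h^{l-1}\}. \tag{3}
$$

We denote by $\mathcal F_k(\mathcal U,q)$ the set of all reads of all states of such programs.

All states and reads belong to $\mathcal K$. We regard the coefficients as part of the program, so its steps can also be run from a different initial state.

**Definition 5 (Turnover).** The *turnover* of channel $i$ on an interval $I$ of steps is $\sum_{l\in I}t_i^l$.

### 3.2 Properties of the Representation

**Proposition 2.** Let $k\ge1$ and $\gamma=\rho+(1-\rho)/e<1$.

1. (Normalization) $\mathcal R_k\subset\mathcal F_k(\{1,x_1,\dots,x_d\},d+1)$.
2. (Forgetting) Run the same steps from two states at distance at most $\delta$. The resulting states are at distance at most $\delta$. If every channel has turnover at least $1$, they are at distance at most $\gamma\delta$.
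3. (Phases) The steps of a program can be split into consecutive intervals, called *phases*, with two properties. In every phase, some channel has turnover at most $2$. In every phase but the last, all channels have turnover at least $1$.

*Proof.* 1. Divide each channel by its cost in (1). A channel of cost zero vanishes identically and is left as zero. The input channels have cost one and form the library.

The preactivation of neuron $j$ in block $l$ equals $b_jz_j$, where $b_j=(|W^l|c^{l-1})_j$ and $z_j$ is a read of the normalized state. The increment of channel $i$ before normalization is

$$
\sum_j \xi U^l_{ij}b_j\cdot\rho\sigma(z_j),\qquad\text{where}\quad \sum_j\xi|U^l_{ij}|b_j=c_i^l-c_i^{l-1}.
$$

This gives (3) with $t_i^l=1-c_i^{l-1}/c_i^l$, or with $t_i^l=0$ if $c_i^l=0$. The output is a read because $|u|^{\mathsf T}c^T\le1$.

2. Let $\delta_i^l$ be the distance in channel $i$ after $l$ steps. By induction, $\delta_i^l\le\delta$ and $\delta_i^l\le(1-t_i^l)\delta_i^{l-1}+t_i^l\rho\delta$. Therefore

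$$
\delta_i^l\le\Big(\rho+(1-\rho)\prod_{j\le l}(1-t_i^j)\Big)\delta .
$$

The product is at most $1/e$ once the turnover reaches $1$.

3. End the current phase as soon as every channel has turnover at least $1$ in it. One step earlier some channel had turnover less than $1$, so its turnover is now less than $2$. Any steps left at the end form a last phase, in which some channel has turnover less than $1$. ∎

The rule in part 3 is analogous to the phase partition used for marking algorithms in paging [8].

## 4 Main Results

### 4.1 Setup

For $d\ge3$ define

$$
r_1=\frac{d+3}{2},\qquad r_{k+1}=\frac d2+2-\frac d{r_k},\qquad \alpha_k=\frac d{r_k}\quad(k\ge1),\qquad \alpha_0=0. \tag{4}
$$

The map $r\mapsto d/2+2-d/r$ is increasing, and $r_k-r_{k+1}=(r_k-2)(r_k-d/2)/r_k$. Hence $r_k$ decreases strictly to $\max\{2,d/2\}$, and

$$
1\le\alpha_1=\frac{2d}{d+3}<\alpha_2<\dots<2,\qquad \alpha_{k+1}=\frac{2d}{d+4-2\alpha_k}\quad(k\ge1). \tag{5}
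$$

Our test targets are random trigonometric polynomials. For $N$ a power of two and independent uniform signs $\tau_\omega$, let

$$
F_N(x)=N^{-d/2}\sum_{\omega\in\{0,\dots,N-1\}^d}\tau_\omega\cos(2\pi\omega\cdot x).
$$

By orthogonality, $1/\sqrt2\le\|F_N\|_{L^2(\Omega)}\le1$.

### 4.2 Main Theorems

**Theorem 1 (Simulation).** For all $d\ge1$, $L\ge0$ and $\eta>0$, we have $\mathcal K_L\subset(1+\eta)\mathcal R_L$.

**Theorem 2 (Metric entropy).** For $d\ge3$, $k\ge1$ and $0<\varepsilon\le1/2$,

$$
\frac{c^k\,\varepsilon^{-\alpha_k}}{\log(1/\varepsilon)}-1\;\le\; H(\mathcal K_k,\varepsilon)\;\le\; H(\mathcal R_k,\varepsilon)\;\le\;\big(C(k+\log(1/\varepsilon))\big)^{Ck}\,\varepsilon^{-\alpha_k}.
$$

The essential statement is the last inequality, which is uniform in the number of blocks. The fixed-depth lower bound shows that its exponent is sharp.

**Theorem 3 (Norm of a typical target).** Let $d\ge3$ and $k\ge1$, and let $N\ge2$ be a power of two.

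1. For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $F_N\in Q\,\overline{\mathcal K_k}\subset Q\,\overline{\mathcal R_k}$ with $Q=C^k\delta^{-1}N^{r_k}\sqrt{\log N}$.
2. With probability at least $1-e^{-N^d/16}$, every input-preserving ResNet with $k$ free channels whose output satisfies $\|f-F_N\|_{L^2(\Omega)}\le1/8$ has

$$
\|\theta\|_{\mathrm P}\ge \frac{N^{r_k}}{(C(k+\log N))^{Ck}}.
$$

By (2), part 2 applies to every ResNet of width $k$. Since $r_k$ is strictly decreasing, each missing free channel costs a positive power of $N$ in norm. The next theorem answers the question of the introduction.

**Theorem 4 (One channel for each layer).** Let $d\ge3$ and $k,L\ge1$.

1. The inclusion $\mathcal K_L\subset Q\,\overline{\mathcal R_k}$ holds for some $Q<\infty$ if and only if $k\ge L$. In that case it holds with $Q=1$.
2. The least $D$ such that $\mathcal K_L\subset Q\,\overline{\mathcal N_D}$ for some $Q<\infty$ satisfies $L\le D\le L+d+1$.
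3. There is a target $f^*:\Omega\to[0,1]$ in $\overline{\mathcal K}$ that is not the $L^2(\Omega)$-limit of any sequence of ResNets with bounded width and bounded weighted path norm.

**Theorem 5 (Width and accuracy).** Let $d\ge4$, let $\varepsilon>0$ be small enough in terms of $d$ and $\xi$, and let $1\le Q\le\log(1/\varepsilon)$. The least $D$ such that every $f\in\mathcal K$ lies within uniform distance $\varepsilon$ of $Q\mathcal N_D$ satisfies

$$
c\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}\;\le\; D\;\le\; d+1+\log_\xi(1/\varepsilon).
$$

## 5 Proof of Theorems and Applications

### 5.1 Simulation

We evaluate an expression tree with one accumulator for each level, as in classical register allocation [20]. Erasing a channel does not erase its cost. However, the old cost becomes negligible if the channel is reused at a much larger scale.

*Proof of Theorem 1.* We prove the following statement by induction on $L$. Take any input-preserving ResNet with at least $L$ free channels, any $f\in\mathcal K_L$ and any $\eta>0$. Then one can append blocks, writing only to the first $L$ free channels, so that the resulting state $h$ and cost vector $c$ satisfy

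$$
f=w^{\mathsf T}h,\qquad |w|^{\mathsf T}c\le1+\eta
$$

for some vector $w$.

For $L=0$, we read $f$ from the input channels. For $L\ge1$, write

$$
f=a^{\mathsf T}\tilde x+\sum_j\beta_j\,\rho\sigma(z_j),\qquad z_j\in\mathcal K_{L-1},\qquad \|a\|_1+\sum_j|\beta_j|\le1. \tag{6}
$$

Let $g$ be the content of the $L$-th free channel. Append a block that adds $-\sigma(g)+\sigma(-g)$ to it. The channel is now zero and has some finite cost $c_*$.

Fix $S>0$. For each $j$ in turn, use the induction hypothesis to obtain $z_j$ at cost at most $1+\eta/2$. This leaves the $L$-th free channel untouched. Then append a block that adds $S\beta_j\rho\sigma(z_j)$ to that channel.

In the end the channel holds $S(f-a^{\mathsf T}\tilde x)$ and has cost at most $c_*+S(1+\eta/2)\sum_j|\beta_j|$. Read it with weight $1/S$, and read the input channels with weights $a$. The total cost is at most $c_*/S+1+\eta/2$, which is at most $1+\eta$ for large $S$. ∎

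This construction uses weights of very different sizes. It lies outside the small-step scaling that leads to the flow-induced spaces of [6].

### 5.2 Entropy of Convex Hulls

From now on $d\ge3$. The first lemma adapts the polytope approximation of Dudley [4] and Bronshtein–Ivanov [1].

**Lemma 1.** For each integer $N\ge1$ there is a family of at most $\exp(CN^d\log 2N)$ operators

$$
\Pi g(x)=\sum_y p_y(x)\,g(\hat x_y)
$$

with the following properties.

1. Each operator has at most $CN^d$ nodes $\hat x_y\in\Omega$.
2. For every $x\in\Omega$, the weights $p_y(x)$ form a probability vector with $\sum_yp_y(x)\hat x_y=x$. Moreover, $|\hat x_y-x|\le C/N$ whenever $p_y(x)>0$.
3. For every convex $2\Gamma$-Lipschitz function $\varphi$ on $\Omega$, some operator in the family satisfies $\Pi\varphi-\varphi\le CN^{-2}$ on $\Omega$.

*Proof.* Fix an integer $b>2\Gamma+1$ and a function $\varphi$ as in part 3. For $y\in[-b,b]^d\cap N^{-1}\mathbb Z^d$, let $x_y$ minimize $\varphi(x)+|x-y|^2/2$ over $\Omega$, where $|\cdot|$ is the Euclidean norm. The optimality condition is

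$$
\varphi(x)\ge\varphi(x_y)+\langle y-x_y,\,x-x_y\rangle\qquad(x\in\Omega). \tag{7}
$$

Adding two instances of (7) gives $|x_y-x_{y'}|\le|y-y'|$. By the choice of $b$, we have $(x_y)_i=1$ when $y_i=b$, and $(x_y)_i=0$ when $y_i=-b$.

Round $x_y$ to a nearest point $\hat x_y\in\Omega\cap N^{-2}\mathbb Z^d$. There are at most $\exp(CN^d\log2N)$ possible arrays $(\hat x_y)$. Extend $y\mapsto\hat x_y$ multilinearly on the grid cells. The resulting continuous map $[-b,b]^d\to\Omega$ sends each facet into the corresponding facet, so it is onto by the Poincaré–Miranda theorem. For each array and each $x\in\Omega$, fix one preimage of $x$, and let $p_y(x)$ be its interpolation weights. These weights are supported on the vertices of one cell, which gives parts 1 and 2.

Let $y_0$ be a vertex of that cell, and put $\bar x=\sum_yp_y(x)x_y$. By (7),

$$
\sum_yp_y(x)\varphi(x_y)-\varphi(\bar x)\le\sum_yp_y(x)\big\langle (y-x_y)-(y_0-x_{y_0}),\,x_y-\bar x\big\rangle\le CN^{-2}.
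$$

Replacing $x_y$ by $\hat x_y$ and $\bar x$ by $x$ changes the left side by at most $CN^{-2}$. This proves part 3. ∎

We combine this with chaining and Maurey's sampling argument [19], which are standard tools for convex hulls; see [2]. The role of Lemma 1 is to reduce the variance of the samples.

**Lemma 2.** Let $k\ge1$, $A\ge1$, $0<\varepsilon\le1/2$ and $\mathcal Z\subset\mathcal K$. Suppose that $H(\mathcal Z,a)\le Aa^{-\alpha_{k-1}}$ for $\varepsilon\le a\le1$. Then

$$
H\big(\operatorname{aconv}\mathcal Z,\;C\varepsilon\log^2(1/\varepsilon)\big)\le CA\,\varepsilon^{-\alpha_k}\log(1/\varepsilon).
$$

*Proof.* Put $\alpha=\alpha_{k-1}$, $\ell=\log(1/\varepsilon)$ and $N=\lceil\varepsilon^{-\alpha_k/d}\rceil$. Let $a_j=2^{-j}$ for $0\le j\le J$, where $\varepsilon\le a_J<2\varepsilon$.

*Chaining.* For each $j$ take a $2a_j$-net in $\mathcal Z$ with at most $\exp(Aa_j^{-\alpha})$ elements. Let $\pi_jz$ be a net point nearest to $z$, and set $\pi_{-1}z=0$. The set

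$$
\mathcal D_j=\{0\}\cup\{\pm(\pi_jz-\pi_{j-1}z):z\in\mathcal Z\}
$$

is contained in $2\mathcal K$. Its members have norm at most $6a_j$, and $\log|\mathcal D_j|\le CAa_j^{-\alpha}$.

Fix $f\in\operatorname{aconv}\mathcal Z$. Using the absolute values of its coefficients as probabilities, we obtain random elements $\psi_j\in\mathcal D_j$ with

$$
\Big\|f-\sum_{j=0}^J\mathbb E\psi_j\Big\|\le4\varepsilon .
$$

*Variance.* By Proposition 1, each $\psi\in\mathcal D_j$ has a $2\Gamma$-Lipschitz control $\varphi_\psi$ such that $\varphi_\psi\pm\psi$ are convex. Choose $\Pi$ from Lemma 1 for the convex function $(J+1)^{-1}\sum_j\mathbb E\varphi_{\psi_j}$, and put $\Delta=\Pi-I$.

Jensen's inequality gives $|\Delta\psi|\le \Delta\varphi_\psi$. Hence, at every $x\in\Omega$,

$$
\mathbb E|\Delta\psi_j(x)|\le C\ell N^{-2},\qquad |\Delta\psi_j(x)|\le C\min\{a_j,N^{-1}\},
$$

where the bound by $N^{-1}$ uses that $\psi_j$ is $2$-Lipschitz. It follows that

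$$
\mathbb E|\Delta\psi_j(x)|^2\le C\ell\,\nu_j,\qquad \nu_j:=\min\{a_j^2,\ a_jN^{-2},\ N^{-3}\}.
$$

*Sampling.* Let $M_j=\lceil N^da_j^\alpha\rceil$, and note that $N^da_j^\alpha\ge\varepsilon^{\alpha-\alpha_k}\ge1$. We claim that

$$
\nu_j/M_j\le\varepsilon^2,\qquad a_j/M_j\le\varepsilon. \tag{8}
$$

If $k=1$, then (5) gives $\nu_j/M_j\le N^{-d-3}\le\varepsilon^2$ and $a_j/M_j\le N^{-d}\le\varepsilon$. If $k\ge2$, then $1\le\alpha<2$, and

$$
\nu_j\le(a_j^2)^{\alpha-1}(a_jN^{-2})^{2-\alpha}=a_j^\alpha N^{2\alpha-4}.
$$

Thus $\nu_j/M_j\le N^{-(d+4-2\alpha)}\le\varepsilon^2$ by (5). Also $a_j/M_j\le\varepsilon^{1-\alpha+\alpha_k}\le\varepsilon$. This proves (8).

Let $\tilde f$ be the sum over $j$ of the averages of $M_j$ independent copies of $\psi_j$. Let $G\subset\Omega$ be a fixed $\varepsilon$-dense set with at most $C\varepsilon^{-d}$ points. Apply Bernstein's inequality with (8), and take a union bound over $j$ and $x\in G$. For some realization, every average of $\Delta\psi_j(x)$ is then within $C\varepsilon\ell$ of its mean. For this realization,

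$$
|\Delta(f-\tilde f)|\le C\varepsilon\ell^2\quad\text{on }G .
$$

*Counting.* Assign to $f$ the code consisting of $\Pi$, $\tilde f$, and the values of $f$ at the nodes of $\Pi$ rounded to multiples of $\varepsilon$. The logarithm of the number of codes is at most

$$
CN^d\ell+\sum_jM_j\log|\mathcal D_j|\le CA\,\varepsilon^{-\alpha_k}\ell .
$$

If $f$ and $f'$ have the same code, then $f-f'=\Pi(f-f')-\Delta(f-f')$ is bounded by $C\varepsilon\ell^2$ on $G$. Both functions are $1$-Lipschitz, so a bound of the same form holds on $\Omega$. ∎

### 5.3 Entropy of ResNet

The next lemma is the main step of the paper. It removes one channel at the price of one convex hull.

**Lemma 3.** Let $k\ge1$, $B\ge1$ and $\beta\ge1$, and let $\eta=2^{-p}$ with an integer $p\ge1$. Fix $\mathcal U$ and $q$. For a library $\mathcal W$ put

$$
\mathcal C(\mathcal W)=\operatorname{aconv}\big(\mathcal F\cup\rho\sigma(\mathcal F)\big),\qquad\text{where }\ \mathcal F=\mathcal F_{k-1}(\mathcal W,q+1).
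$$

Suppose that $H(\mathcal C(\mathcal W),b)\le Bb^{-\beta}$ whenever $\eta\le b\le1$ and $|\mathcal W|\le|\mathcal U|+k+2/\eta$. Then

$$
H\big(\mathcal F_k(\mathcal U,q),\,Cp^2\eta\big)\le Ckp^3B\eta^{-\beta}+C(k+q)\log\frac{(k+q)|\mathcal U|}{\eta}.
$$

*Proof.* **Step 1: slow trajectories.** Let $\mathcal C=\mathcal C(\mathcal W)$ be as in the hypothesis. Let $\mathcal S(\mathcal W)$ be the set of sequences $(s_0,\dots,s_{2^p})$ in $\mathcal C$ such that

$$
s_j-s_{j'}\in4\eta|j-j'|\,\mathcal C\qquad\text{for all }j,j'.
$$

For $0\le i\le p$ there are $2^{p-i}$ increments over dyadic intervals of length $2^i$, and each lies in $4\eta2^i\mathcal C$. Describing all of them to accuracy $4\eta$ costs entropy at most

$$
2^{p-i}H(\mathcal C,2^{-i})\le B\,2^{p}\,2^{i(\beta-1)}\le B\eta^{-\beta}.
$$

Describing $s_0$ costs no more. Every $s_j$ is the sum of $s_0$ and at most $p+1$ dyadic increments. Hence $\mathcal S(\mathcal W)$ contains a $Cp\eta$-net with at most $\exp(CpB\eta^{-\beta})$ elements. We fix one such net for every $\mathcal W$.

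**Step 2: one phase.** Let $\mathcal V$ be a library with $|\mathcal V|\le|\mathcal U|+k$. We construct a set $\mathcal E(\mathcal V)\subset\mathcal K^k$ with

$$
\log|\mathcal E(\mathcal V)|\le Ckp^2B\eta^{-\beta} \tag{9}
$$

and the following property. If some channel of a $(k,\mathcal V,q)$-program has total turnover at most $2$, then the final state is within $Cp\eta$ of $\mathcal E(\mathcal V)$.

Consider such a program. Call that channel slow and denote its index by $*$. Put $T_l=\sum_{j\le l}t_*^j\in[0,2]$. Interpolate the values $h_*^l$ linearly between the times $T_l$, and extend the resulting curve as a constant up to time $2$. By (3), its velocity during step $l$ is

$$
v_*^l-h_*^{l-1}\in2\mathcal K. \tag{10}
$$

Let $s_j$ be its value at time $2\eta j$, for $0\le j\le2^p$. We call these values the *snapshots*. With $j(l)=\lfloor T_l/(2\eta)\rfloor$, we have $\|h_*^l-s_{j(l)}\|\le4\eta$.

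Suppose we are given a guess $\hat s\in\mathcal K^{2^p+1}$ with $\|\hat s-s\|\le\delta$. Run the program again from the same initial state, but in every read replace $h_*^l$ by $\hat s_{j(l)}$. The slow channel is still updated, but it is never read. Let $\mathcal W=\mathcal V\cup\{\hat s_0,\dots,\hat s_{2^p}\}$. The modified run has two properties.

*(a) Its snapshots form an element of $\mathcal S(\mathcal W)$, and its final state lies in $\mathcal C(\mathcal W)^k$.* Indeed, the other $k-1$ channels form a $(k-1,\mathcal W,q+1)$-program. So their values, all reads, and the initial value of the slow channel belong to $\mathcal F_{k-1}(\mathcal W,q+1)$. By (3), the slow channel stays in $\mathcal C(\mathcal W)$, and its velocity in (10) lies in $2\mathcal C(\mathcal W)$.

*(b) Every channel stays within $\rho(\delta+4\eta)$ of its value in the original run.* This follows by induction on the steps. Each read has error at most $\delta+4\eta$, so each $v_i^l$ has error at most $\rho(\delta+4\eta)$, and (3) is a convex combination. The same bound then holds for the snapshots.

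By (a), we may round the modified snapshots to the net of $\mathcal S(\mathcal W)$. The result is a new guess with entries in $\mathcal K$. By (b), its error is at most $\rho\delta+Cp\eta$.

Start from $\hat s=0$, for which $\delta\le1$. After $Cp$ rounds the error is at most $Cp\eta$. Perform one more modified run, and round each entry of its final state to a fixed $2\eta$-net in $\mathcal C(\mathcal W)$. The result is within $Cp\eta$ of the true final state.

Let $\mathcal E(\mathcal V)$ be the set of all possible results. The net used in each round depends only on $\mathcal V$ and the previous guess, and not otherwise on the program. Therefore

$$
\log|\mathcal E(\mathcal V)|\le Cp\cdot CpB\eta^{-\beta}+kB\eta^{-\beta},
$$

which gives (9).

**Step 3: all phases.** Split an arbitrary $(k,\mathcal U,q)$-program into phases by Proposition 2. Choose an integer $P\le Cp$ with $\gamma^{P-1}\le\eta$. If there are more than $P$ phases, keep only the last $P$ and start from the zero state. By Proposition 2, this changes the final state by at most $\eta$. If there are fewer than $P$ phases, add empty ones.

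Apply Step 2 to the first phase with $\mathcal V=\mathcal U$. This gives an approximate state $\hat h\in\mathcal E(\mathcal U)$. Run the second phase from $\hat h$, apply Step 2 with $\mathcal V=\mathcal U\cup\{\hat h_1,\dots,\hat h_k\}$, and continue in this way. Only the latest approximate state is added to $\mathcal U$.

Running steps does not increase distances, so the total error is at most $\eta+P\cdot Cp\eta\le Cp^2\eta$. By (9), there are at most $\exp(Ckp^3B\eta^{-\beta})$ possible approximate final states.

Finally, a read of the final state is specified by at most $q$ library members and $k+q$ coefficients. Round the coefficients to multiples of $\eta/(k+q)$. This adds at most $\eta$ to the error and gives the second term in the bound. ∎

*Proof of the upper bounds in Theorem 2.* The middle inequality follows from Theorem 1, which gives $\mathcal K_k\subset\overline{\mathcal R_k}$.

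For the last inequality, put

$$
\Lambda=C_0\big(k+\log(1/\varepsilon)\big)^2,\qquad \varepsilon_j=\varepsilon\Lambda^{-7(k-j)-1}\quad(0\le j\le k).
$$

We choose $C_0=C_0(d,\xi)$ so large that $\Lambda$ exceeds $\log_2(1/\varepsilon_0)$, $d+1+k$, and the constants below. We show by induction on $j$ that

$$
H(\mathcal F_j(\mathcal U,q),a)\le\Lambda^{20j+3}a^{-\alpha_j}\quad\text{if}\quad \varepsilon_j\le a\le1,\quad |\mathcal U|\le1/\varepsilon_j,\quad q\le d+1+k-j. \tag{11}
$$

For $j=0$, choosing $q$ library members and rounding their coefficients gives entropy at most $Cq\log(2q|\mathcal U|/a)\le\Lambda^3$.

Assume (11) for $j-1$, and put $A=\Lambda^{20j-17}$. Let $q\le d+1+k-j$, $|\mathcal W|\le1/\varepsilon_{j-1}$ and $\mathcal F=\mathcal F_{j-1}(\mathcal W,q+1)$. The set $\mathcal F\cup\rho\sigma(\mathcal F)$ has entropy at most $2Aa^{-\alpha_{j-1}}$ for $\varepsilon_{j-1}\le a\le1$. Lemma 2, applied with accuracy parameter $b/\Lambda^3$, gives

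$$
H(\mathcal C(\mathcal W),b)\le A\Lambda^8b^{-\alpha_j}\qquad(\Lambda^3\varepsilon_{j-1}\le b\le1).
$$

Here we used $\alpha_j<2$.

Given $a$ and $\mathcal U$ as in (11), choose $\eta=2^{-p}$ with $a/(2\Lambda^3)<\eta\le a/\Lambda^3$. Then

$$
\eta\ge\Lambda^3\varepsilon_{j-1},\qquad p\le\Lambda,\qquad Cp^2\eta\le a,\qquad |\mathcal U|+j+2/\eta\le1/\varepsilon_{j-1}.
$$

So Lemma 3 applies with $B=A\Lambda^8$ and $\beta=\alpha_j\ge1$. It yields

$$
H(\mathcal F_j(\mathcal U,q),a)\le CA\Lambda^{18}a^{-\alpha_j}+C\Lambda^2\le A\Lambda^{20}a^{-\alpha_j}.
$$

This proves (11). Take $j=k$ and $a=\varepsilon$, and use part 1 of Proposition 2. ∎

### 5.4 Random Targets

Let $\|g\|_{(L)}=\inf\{Q>0:g\in Q\overline{\mathcal K_L}\}$. For a complex function we add the norms of its real and imaginary parts. These norms are nonincreasing in $L$, and $\|\sigma(g)\|_{(L)}\le\xi\|g\|_{(L-1)}$ for real $g$. Define

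$$
P_N(x)=\sum_{\omega\in\{0,\dots,N-1\}^d}\tau_\omega e^{2\pi i\omega\cdot x},\qquad\text{so that}\quad F_N=N^{-d/2}\operatorname{Re}P_N .
$$

We recall two known results. The first is the embedding of Mao, Siegel and Xu [15] of a Sobolev space into the variation space of shallow ReLU networks. In our notation it states that

$$
\|g|_\Omega\|_{(1)}\le C\|g\|_{H^{(d+3)/2}(\mathbb R^d)}. \tag{12}
$$

The second is the Salem–Zygmund inequality [12, Chapter 6]:

$$
\mathbb E\|P_N\|\le CN^{d/2}\sqrt{\log2N}. \tag{13}
$$

In the next lemma, each new layer modulates the amplitudes of plane waves. Amplitude modulation by a second layer, together with a square-root gain from orthogonality, appears in Maiale [14]. We use a version that can be iterated.

**Lemma 4.** For $L\ge1$ and $N$ a power of two,

$$
\mathbb E\|P_N\|_{(L)}\le C_1^L\,N^{r_L+d/2}\sqrt{\log2N},\qquad C_1=C_1(d,\xi).
$$

*Proof.* Fix a smooth compactly supported function $\chi$ equal to one on $\Omega$. The Leibniz rule and Parseval's identity give $\|\chi P_N\|_{H^s}\le C_sN^{s+d/2}$ for integers $s\ge0$. Interpolation extends this to $s=r_1$. The case $L=1$ now follows from (12).

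Let $L\ge2$. For $|u|\le2$ we have

$$
u^2=2\int_0^2\big(\sigma(u-t)+\sigma(-u-t)\big)\,dt .
$$

Let $g\neq0$ and $w$ be real functions with $\|w\|\le1$. Apply the identity to $u=g/\|g\|\pm w$ and subtract. This gives

$$
\|gw\|_{(L)}\le C\Big(\|g\|_{(L-1)}+\|g\|\big(1+\|w\|_{(L-1)}\big)\Big). \tag{14}
$$

For $u\in[0,1]$, Taylor's formula reads $\phi(u)=\phi(0)+\phi'(0)u+\int_0^1\phi''(t)\sigma(u-t)\,dt$. Taking $u=\omega\cdot x/(dN)$ shows that $\|e^{2\pi i\omega\cdot x}\|_{(1)}\le CN^2$ for $\omega\in\{0,\dots,N-1\}^d$.

Let $m$ be the power of two with $m\le N^{2/r_{L-1}}<2m$. Since $r_{L-1}>2$, it divides $N$. Split the frequencies into cubes of side $m$. This writes $P_N$ as a sum of $(N/m)^d$ terms $e^{2\pi i\omega\cdot x}P_m^{(\omega)}$, where each $P_m^{(\omega)}$ is distributed as $P_m$. By (13), (14) and the induction hypothesis,

$$
\begin{aligned}
\mathbb E\|P_N\|_{(L)}&\le C(N/m)^d\big(C_1^{L-1}m^{r_{L-1}}+N^2\big)\,m^{d/2}\sqrt{\log2N}\\
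&\le C\,C_1^{L-1}N^{d+2-d/r_{L-1}}\sqrt{\log2N}.
\end{aligned}
$$

By (4), the exponent equals $r_L+d/2$. The induction closes when $C_1$ is large enough. ∎

**Lemma 5.** For every set $\mathcal A$ of continuous functions and every $Q>0$,

$$
\mathbb P\big(\exists f\in Q\mathcal A:\ \|F_N-f\|_{L^2(\Omega)}\le1/8\big)\le\exp\Big(H\big(\mathcal A,\tfrac1{8Q}\big)-\tfrac{N^d}8\Big).
$$

*Proof.* If two sign patterns differ in $j$ places, the corresponding functions have squared $L^2$-distance at least $2j/N^d$. So two patterns whose functions lie in one $L^2$-ball of radius $1/4$ differ in at most $N^d/8$ places. By Hoeffding's inequality, such a ball has probability at most $e^{-N^d/8}$. Take a union bound over a uniform $1/8$-cover of $Q\mathcal A$. ∎

*Proof of the lower bound in Theorem 2.* Let $Q=2C_1^kN^{r_k}\sqrt{\log2N}$. By Lemma 4 and Markov's inequality, $F_N\in Q\overline{\mathcal K_k}$ with probability at least $1/2$. Lemma 5 gives

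$$
H\big(\mathcal K_k,\tfrac1{8Q}\big)\ge N^d/8-\log2 .
$$

Put $N_*=\big(16C_1^k\varepsilon\sqrt{\log(2/\varepsilon)}\big)^{-1/r_k}\le1/\varepsilon$. If $N_*\ge1$, let $N$ be the largest power of two not exceeding $N_*$. Then $\varepsilon\le1/(8Q)$, and therefore

$$
H(\mathcal K_k,\varepsilon)\ge2^{-d-3}N_*^d-1 .
$$

This inequality is trivial if $N_*<1$. Since $d/r_k=\alpha_k<2$, it implies the stated bound. ∎

*Proof of Theorem 3.* Part 1 follows from Lemma 4, Markov's inequality and Theorem 1.

For part 2, let $Q=N^{r_k}(C_2(k+\log N))^{-C_2k}$. If $Q<1/4$, no function in $Q\mathcal R_k$ is within $1/8$ of $F_N$, because $\|F_N\|_{L^2}\ge1/\sqrt2$. Otherwise Theorem 2 gives

$$
H\big(\mathcal R_k,\tfrac1{8Q}\big)\le\big(C(k+\log N)\big)^{Ck}(8Q)^{\alpha_k}\le N^d/16
$$

for sufficiently large $C_2=C_2(d,\xi)$, since $r_k\alpha_k=d$ and $1\le\alpha_k<2$. Now apply Lemma 5. ∎

### 5.5 Applications to DenseNet

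*Proof of Theorem 4.* If $k\ge L$, Theorem 1 gives $\mathcal K_L\subset\overline{\mathcal R_k}$. If $k<L$, then $\alpha_k<\alpha_L$. Letting $\varepsilon\to0$ in Theorem 2 shows that

$$
Q\overline{\mathcal R_k}\ \text{ contains no translate of }\ t\mathcal K_L,\qquad\text{for any }Q,t>0. \tag{15}
$$

This proves part 1. Part 2 follows from part 1 and (2).

For part 3, consider $\mathcal X=\frac12+\frac12\overline{\mathcal K}$. It is a compact convex subset of $\overline{\mathcal K}$, and its members take values in $[0,1]$. Every nonempty relatively open subset of $\mathcal X$ contains $(1-t)f+t\mathcal X$ for some $f\in\mathcal X$ and $t>0$. It therefore contains a translate of $\frac t2\mathcal K_{D+1}$ for every $D$.

By (15), the closed sets $\mathcal X\cap Q\overline{\mathcal R_D}$, with $Q$ and $D$ positive integers, are nowhere dense in $\mathcal X$. Baire's theorem gives a function $f^*\in\mathcal X$ outside all of them. By (2), $f^*$ is not a uniform limit of ResNets with bounded width and norm. Networks of bounded norm have bounded Lipschitz constants, so for them $L^2$-convergence implies uniform convergence. ∎

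*Proof of Theorem 5.* For the upper bound, take $L=\lfloor\log_\xi(1/\varepsilon)\rfloor$. Every $f\in\mathcal K$ is within $\rho^{L+1}<\varepsilon$ of $\mathcal K_L$, and $\mathcal K_L\subset\overline{\mathcal N_{d+1+L}}$.

For the lower bound, note that setting $x_5=\dots=x_d=0$ does not increase the width or the norm of a ResNet. We may therefore assume $d=4$. In this dimension (4) has the solution

$$
r_k=2+\frac6{3k+1},\qquad\text{so that}\qquad r_{2D}<3,\quad r_D-r_{2D}\ge\frac1{2D}.
$$

Let $N$ be the power of two with $N\le\varepsilon^{-1/4}<2N$. We may assume $D\le\sqrt{\log N}$, since otherwise the bound holds.

Choose a sign pattern that satisfies part 1 of Theorem 3 with $k=2D$ and $\delta=1/2$, and part 2 with $k=D$. Then $F_N\in M\overline{\mathcal K}$ with $M=C^DN^{r_{2D}}\sqrt{\log N}$. By the definition of $D$, some ResNet of width $D$ and norm at most $QM$ lies within $2M\varepsilon$ of $F_N$. For small $\varepsilon$ we have $2M\varepsilon\le1/8$, and hence

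$$
QM\ge N^{r_D}(C\log N)^{-CD}.
$$

Since $Q\le C\log N$, this gives $N^{1/(2D)}\le(C\log N)^{CD}$. Taking logarithms, we obtain $D^2\ge c\log N/\log\log N$. ∎

## 6 Conclusion

Under the weighted path norm, the number of free channels of a ResNet plays the role of the number of hidden layers. One free channel suffices for the Barron targets of [5, 13]. In dimension $d\ge3$, every further free channel strictly enlarges the set of targets that can be approximated with bounded norm. DenseNets with growth rate one reach targets that no ResNet of fixed width reaches. The norm separations in [14, 17, 18] compare one hidden layer with two, whereas ours hold at every width and against networks of arbitrary depth.

Three points remain open.

1. The threshold is exact for input-preserving ResNets. For ResNets that may overwrite their input, we determine it only up to the additive term $d+1$.
2. The two bounds in Theorem 5 differ by roughly a square.
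3. The lower bounds do not cover $d=2$ or the unweighted norm $\xi=1$. Step 1 of Lemma 3 needs an entropy exponent of at least one, and the contraction arguments need $\rho<1$.

## Appendix A. Properties of the Unit Balls

*Proof of Proposition 1.* 1. Consider a node of a DAG network. Suppose the paths reaching it have total weighted mass $c$ and at most $L$ nonlinearities each. By induction in topological order and positive homogeneity of $\sigma$, the node computes an element of $c\mathcal K_L$.

Conversely, iterating (6) writes any $f\in\mathcal K_L$ as a finite nested expression. Take $V=I$ and give each occurrence of $\sigma$ its own concatenated channel. Compute the occurrences nested inside exactly $j$ others in block $L-j$. The constraint on the coefficients in (6) shows that this DenseNet has weighted path norm at most one. To obtain growth rate one, compute one occurrence per block, innermost first.

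2. Both properties hold on $\mathcal K_0$. They are preserved by $\rho\sigma$ and by absolutely convex combinations.

3. Write $f$ as in (6), with $z_j\in\mathcal K$. For $L=0$, dropping the nonlinear terms causes an error of at most $\rho$. For $L\ge1$, use the induction hypothesis to replace each $z_j$ by an element of $\mathcal K_{L-1}$ within distance $\rho^L$.

4. This is a quantitative form of the familiar decomposition of a ReLU network into a difference of convex functions; see [23]. Affine functions have control zero. A combination $\sum_j\beta_jg_j$ has control $\sum_j|\beta_j|\varphi_{g_j}$.

Suppose that $z\in\mathcal K$ has control $\varphi$, and put $\varphi'=\varphi+\sigma(-z)$. Then

$$
\varphi'-\sigma(z)=\varphi-z,\qquad \varphi'+\sigma(z)=\max\{\varphi+z,\ \varphi-z\},
$$

and both functions are convex. Thus $\rho\varphi'$ is a control for $\rho\sigma(z)$. Its Lipschitz constant is at most $\rho(\Gamma+1)=\Gamma$. ∎
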